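# Admissible invariant estimators of the ratio of variance components in a balanced one-way random effects model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grand mean can be used to improve the best equivariant estimator of the ratio of variance components, but the result depends on the origin of the measurement scale. We ask which location and scale invariant estimators, that is, which functions of the $F$ statistic, are admissible among all estimators under quadratic loss. Such an estimator must be generalized Bayes for every relatively invariant prior on the nuisance parameters between the right and the left Haar measure. Consequently the invariant Bayes estimator of a generic proper prior is inadmissible, as is every invariant minimax estimator. In the other direction, an invariant estimator of moderate growth is admissible if an associated function is operator monotone. These results settle admissibility completely for linear estimators and for a three-parameter family of Bayes estimators. Among designs with more than four error degrees of freedom, Jeffreys' prior gives an admissible estimator exactly when there are at most 8, and the uniform shrinkage prior exactly when there are at most 10.

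## 1. Introduction

Observations often come in randomly chosen groups of equal size, such as litters in a breeding trial, lots from a production line or laboratories in a collaborative study. A basic question is how large the variation between groups is in relation to the variation inside them. The standard model is

$$y_{ij}=\mu+a_i+e_{ij},\qquad i=1,\dots,n_1,\quad j=1,\dots,n_2,$$

with independent $a_i\sim N(0,\sigma_1^2)$ and $e_{ij}\sim N(0,\sigma_2^2)$, where $\mu\in\mathbb R$, $\sigma_1^2\ge0$ and $\sigma_2^2>0$. The parameter of interest is $\sigma_r=\sigma_1^2/\sigma_2^2$, or equivalently $\lambda=1+n_2\sigma_r\ge1$.

Klotz, Milton and Zacks (1969) compared estimators of the components by mean squared error. Portnoy (1971) proved admissibility of formal Bayes estimators within classes of invariant rules. For the ratio, Loh (1986) improved on likelihood and Bayes estimators. Das, Meneghini and Giri (1990) and Das (1992) improved further with the method of Stein (1964), which uses the grand mean. Gelfand and Dey (1988) treated the ratio of the variances of two samples. Most recently, Mondal and Patra (2026) obtained Stein-type and smooth estimators that dominate the best equivariant estimator (BEE) of $\lambda$ under convex losses.

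An estimator that uses the grand mean changes when a constant is added to all observations, although $\sigma_r$ does not. It is therefore natural to ask **which location and scale invariant estimators cannot be improved by any estimator at all**. We know of no earlier nonconstant example and of no general criterion. For a normal mean vector, the passage from admissibility among equivariant rules to unrestricted admissibility is discussed by Maruyama and Strawderman (2020). Here the two notions turn out to be very different.

We use the notation of Mondal and Patra (2026) where possible. Let $p_1=n_1-1\ge1$ and $p_2=n_1(n_2-1)$, and assume $p_2>4$, so that the BEE exists. Let $S_1$ and $S_2$ be the sums of squares between and within groups. The statistics

$$Z=\sqrt{n_1n_2}\,\bar y\sim N(\xi,\lambda\sigma_2^2),\qquad S_1\sim\lambda\sigma_2^2\chi^2_{p_1},\qquad S_2\sim\sigma_2^2\chi^2_{p_2},$$

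where $\xi=\sqrt{n_1n_2}\,\mu$, are independent and sufficient. An *invariant* estimator is a measurable function $\delta(F)$ of $F=S_1/S_2$. Estimators that agree almost everywhere are identified.

Write $u=1/\lambda$. The loss of an estimate $d$ is $(ud-1)^2$. Admissibility under this loss is the same as admissibility of $(\delta-1)/n_2$ for $\sigma_r$ under squared error. *Admissible* always means admissible among all estimators. By sufficiency and convexity, competitors may be taken to be functions of $(Z,S_1,S_2)$. Put

$$c_0=\frac{p_2-4}{p_1+2},\qquad c_*=\frac{p_2-4}{p_1+3},\qquad k_0=\frac{p_1+p_2-2}{2},\qquad k_1=k_0+\frac12 .$$

The BEE is $c_0F$.

For $k>0$ and a probability measure $\nu$ on $[0,1]$ that is not concentrated at $0$, define

$$M_{k,\nu}(f)=\int(1+uf)^{-k}\nu(du),\qquad 
\delta_{k,\nu}(f)=\frac{\int(1+uf)^{-k-1}\nu(du)}{\int u(1+uf)^{-k-1}\nu(du)} .$$

With a positive continuous function $\delta$ on $[0,\infty)$ we associate

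$$\psi(f)=\exp\int_0^f\frac{dt}{t+\delta(t)} .$$

**Lemma 1.1.**

(i) *Let $k=k_0+s>0$ and $\nu(du)\propto u^{p_1/2+1}\Lambda(du)$. Then $\delta_{k,\nu}(F)$ is the generalized Bayes estimator for the prior*

$$d\mu\;(\sigma_2^2)^{-1-s}\,d\sigma_2^2\;\Lambda(du).\tag{1.1}$$

(ii) *The function $\delta_{k,\nu}$ is continuous, nondecreasing and at least $1$.*

(iii) *We have $\delta=\delta_{k,\nu}$ if and only if $\psi^{-k}=M_{k,\nu}$.*

**Proof.** The posterior of $u$ is proportional to $u^{p_1/2}(1+uF)^{-k-1}\Lambda(du)$, and the Bayes action is $Eu/Eu^2$. This gives (i). Next, $1/\delta_{k,\nu}(f)$ is the mean of $u$ under the weights $(1+uf)^{-k-1}\nu(du)$. For $f'>f$, the ratio of the weight at $f'$ to that at $f$ decreases in $u$, which gives (ii). Part (iii) follows from $f+\delta_{k,\nu}=-kM_{k,\nu}/M_{k,\nu}'$ and $M_{k,\nu}(0)=1$. ∎

**Remark 1.1.** In (1.1), $s=0$ gives the right Haar measure of the location-scale group and $s=1/2$ gives the left Haar measure. If $s=0$ and $\Lambda$ is a probability measure on $(0,1]$, we call the estimator the *invariant Bayes estimator* of $\Lambda$. It is the unique Bayes rule based on $F$, so no invariant estimator dominates it.

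Section 2 gives necessary conditions for admissibility and Section 3 gives sufficient conditions. Section 4 applies both to Bayes estimators, and Section 5 illustrates the results on data. Throughout, $\mathbb H$ is the open upper half-plane and $K$ is a positive constant that may change from line to line.

## 2. Improving invariant estimators of $\lambda$

The first theorem combines the separation argument of complete class theory with perturbations proportional to $(S_2/Z^2)^s$. The range $0<s<1/2$ arises because $|Z|^{-2s}$ must be integrable.

**Theorem 2.1.** *If $\delta(F)$ is admissible, then for every $k\in[k_0,k_1]$ there is a measure $\nu_k$ such that $\delta=\delta_{k,\nu_k}$.*

**Proof.** The densities of $F$ at any two values of $\lambda$ have a bounded ratio. So the risk of $\delta$ is finite everywhere or nowhere, and admissibility excludes the second case. All estimators in this proof are scale invariant, so we take $\sigma_2=1$. For $0<t<1/2$ and bounded $\chi$,

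$$E[\chi(F)S_2^t]=K_t\,u^{p_1/2}\int_0^\infty\frac{\chi(f)f^{p_1/2-1}}{(1+uf)^{k_0+t+1}}\,df,
\qquad E|Z|^{-2t}\asymp(\lambda+\xi^2)^{-t},\tag{2.1}$$

with constants that do not depend on $(\xi,\lambda)$.

Fix $0<s<1/2$ and let $k=k_0+s$. Let $\mathcal G$ be the vector space of bounded measurable functions $g$ that vanish outside $\{f:1/n\le f\le n,\ |\delta(f)|\le n\}$ for some $n$. For $g\in\mathcal G$, the function

$$\mathcal Tg(u)=\int_0^\infty g(f)\,(1-u\delta(f))\,(1+uf)^{-k-1}f^{p_1/2-1}\,df$$

is continuous on $[0,1]$. We claim that it cannot be strictly positive on all of $[0,1]$.

Suppose it is. Put

$$Y=(S_2/Z^2)^s,\qquad Y_A=\min(Y,A),\qquad \Delta=u^{p_1/2}(\lambda+\xi^2)^{-s}.$$

By (2.1) and independence, there is $c>0$ with $E[(1-u\delta)gY]\ge 2c\Delta$ at every parameter point. Fix $t\in(s,1/2)$. Since $Y-Y_A\le A^{1-t/s}Y^{t/s}$ and $\lambda+\xi^2\ge1$, (2.1) also gives

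$$E\big[|(1-u\delta)g|\,(Y-Y_A)\big]\le KA^{1-t/s}\Delta,\qquad E[g^2Y_A^2]\le KA\Delta .$$

Choose $A$ so that $KA^{1-t/s}\le c$, and set

$$\tilde\delta=\delta(F)+\varepsilon\,g(F)\min\{(S_2/Z^2)^s,A\}.\tag{2.2}$$

The risks satisfy

$$R(\delta)-R(\tilde\delta)=2\varepsilon uE[(1-u\delta)gY_A]-\varepsilon^2u^2E[g^2Y_A^2]\ge\varepsilon u\Delta\,(2c-\varepsilon KA).$$

For small $\varepsilon$ this is positive at every parameter point, which contradicts admissibility and proves the claim.

The subspace $\mathcal T\mathcal G$ of $C[0,1]$ thus misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, some probability measure $\nu_k$ on $[0,1]$ annihilates it. By Fubini's theorem,

$$\int(1-u\delta(f))(1+uf)^{-k-1}\nu_k(du)=0\quad\text{for almost every }f .$$

Hence $\nu_k$ is not concentrated at $0$, and $\delta=\delta_{k,\nu_k}$.

For $k=k_0$ and $k=k_1$, pass to a weakly convergent subsequence in the identity $\psi^{-k}=M_{k,\nu_k}$. The limit measure is not concentrated at $0$, because $\psi$ is not constant. ∎

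The theorem yields a simple test.

**Corollary 2.2.** *If $\delta(F)$ is admissible, then $1/(f+\delta(f))$ extends holomorphically to $\mathbb C\setminus(-\infty,-1]$. In particular, for any $k>0$, the estimator $\delta_{k,\nu}(F)$ is inadmissible if $M_{k,\nu}$ has a zero in $\mathbb H$.*

**Proof.** For $k\in[k_0,k_1]$, the function $M_{k,\nu_k}$ is holomorphic on the slit plane. The meromorphic function $-M_{k,\nu_k}'/(kM_{k,\nu_k})$ extends $1/(f+\delta)$, so it does not depend on $k$. If it had a pole, with residue $r\neq0$, then $kr$ would be an integer for every $k\in[k_0,k_1]$. This is impossible. For the last statement, a zero of $M_{k,\nu}$ is a pole of $-M_{k,\nu}'/(kM_{k,\nu})$. ∎

A second necessary condition limits the growth of $\delta$. Its proof is the conditioning argument of Stein (1964).

**Theorem 2.3.** *If $\delta(F)$ is admissible, then $\liminf_{f\to\infty}\delta(f)/f\le c_*$.*

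**Proof.** Suppose that $\delta(f)\ge cf$ for $f\ge f_0>0$, where $c>c_*$. Choose $\varepsilon>0$ and $0<w_0<1$ with $(c-\varepsilon)w_0\ge c_*$. Let

$$W=\frac{S_1}{S_1+Z^2},\qquad V=\frac{u(S_1+Z^2)}{S_2},$$

so that $uF=WV$. On the event $\{F\ge f_0,\ W\ge w_0\}$, replace $\delta$ by $\delta-2\varepsilon F$. On this event the old loss minus the new loss is

$$4\varepsilon uF(u\delta-\varepsilon uF-1)\ge4\varepsilon WV(c_*V-1).$$

Represent $Z^2/(\lambda\sigma_2^2)$ as $\chi^2_{1+2J}$ with $J$ Poisson. Given $J$, the variables $W$ and $V$ are independent, and

$$\frac{E[V\mid J]}{E[V^2\mid J]}=\frac{p_2-4}{p_1+3+2J}\le c_* .$$

Thus $E[V(c_*V-1)\mid J]\ge0$. The integrand changes sign once, from negative to positive, so $E[V(c_*V-1);V\ge v\mid J]>0$ for every $v>0$. Taking $v=uf_0/W$ shows that the modified estimator has strictly smaller risk. ∎

The next result shows that every admissible improvement on the BEE must use more than $F$.

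**Corollary 2.4.** *An invariant estimator whose risk nowhere exceeds that of the BEE is inadmissible. In particular, no invariant estimator is both minimax and admissible.*

**Proof.** We use a differential inequality in the manner of Hodges and Lehmann (1951). Suppose that $\delta(f)=(c_0+g(f))f$ is such an estimator and is admissible. Let $V=uF$, whose law is free of the parameters. For $t=\log\lambda\ge0$ put

$$n(t)=E[V^2g(e^tV)^2],\qquad j(t)=E[V(1+V)g(e^tV)].$$

With respect to $dv/v$, the density of $V$ is $\varrho(v)\propto v^{p_1/2}(1+v)^{-k_0-1}$, and

$$v\{v(1+v)\varrho(v)\}'=\tfrac12(p_1+2)\,v(1-c_0v)\varrho(v).$$

The risk inequality therefore reads

$$n(t)\le2E[V(1-c_0V)g(e^tV)]=-\frac{4}{p_1+2}\,j'(t).$$

By the Cauchy–Schwarz inequality $n$ is bounded, and then so is $j$. Hence $\int_0^\infty n(t)\,dt<\infty$, which implies $\int_1^\infty g(f)^2\,df/f<\infty$. By Theorem 2.1, $\delta$ is nondecreasing, so this forces $\liminf\delta(f)/f\ge c_0>c_*$. That contradicts Theorem 2.3. The last statement follows because the BEE has constant risk. ∎

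## 3. Admissible invariant estimators

We now show that many invariant estimators are nevertheless admissible. By Loewner's theory (Schilling, Song and Vondraček, 2012, Chapters 6, 7 and 12), the following are equivalent for a positive function $\phi$ on $(0,\infty)$.

- The function $\phi$ is operator monotone.
- It extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}\phi\ge0$ on $\mathbb H$.
- It has the form $\phi(z)=A+A'z+\int_{(0,\infty)}\frac{z}{z+t}\,\rho(dt)$, with $A,A'\ge0$ and $\rho\ge0$.
- Its reciprocal has the form $1/\phi(z)=A''+\int_{[0,\infty)}\frac{\tilde\rho(dt)}{z+t}$, with $A''\ge0$ and $\tilde\rho\ge0$.

Two lemmas are needed. The first constructs a prior. Its measure resembles the tracial joint spectral measure of Heinävaara (2023), whose density is also given by imaginary parts of roots. The conformal inversion in the proof is of the kind used by Biane (1997). For related representations of powers of Stieltjes functions, see Gomilko and Tomilov (2022).

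**Lemma 3.1.** *Let $\phi$ be positive, unbounded and operator monotone on $(0,\infty)$. There is a positive measure $m$ on $\{(\alpha,\beta):\alpha\ge0,\ \beta>0\}$ such that, for every $x>0$, the image of $m$ under $(\alpha,\beta)\mapsto\alpha+\beta x$ has density*

$$\Big(\frac1{\phi(x)}-\frac1\ell\Big)_+,\qquad \ell>0 .$$

**Proof.** Assume first that $\rho(dt)\ge\varepsilon t^{-1/2}dt$ for some $\varepsilon>0$. For real $\alpha,\beta$ consider the equation

$$\phi(z)=\alpha+\beta z,\qquad z\in\mathbb H.\tag{3.1}$$

On $\mathbb H$ we have $\operatorname{Im}\phi(z)>0$ and $\operatorname{Im}(\phi(z)/z)<0$. So a root can exist only if $\alpha,\beta>0$. We show below that there is at most one. Define

$$h(\alpha,\beta)=\frac{\operatorname{Im}z}{\pi|\phi(z)|^2}$$

if there is a root $z$, and $h=0$ otherwise. By Rouché's theorem the root exists on an open set and is continuous there, so $h$ is measurable. We prove that $m=h\,d\alpha\,d\beta$ has the required property.

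Fix $x,\ell>0$ and put $d=\ell-\phi(x)$ and $\rho_x(dt)=t\rho(dt)/(x+t)$. On the line $\alpha+\beta x=\ell$, equation (3.1) says $Q(z)=\beta$, where

$$Q(z)=\frac{\phi(z)-\ell}{z-x}=A'+\int\frac{\rho_x(dt)}{z+t}-\frac d{z-x}.$$

We have

$$\operatorname{Im}Q(z)=\frac{\operatorname{Im}z}{|z-x|^2}\,\{d-I(z)\},\qquad I(z)=\int\frac{|z-x|^2}{|z+t|^2}\,\rho_x(dt).$$

If $d\le0$ there is no root, and $h$ vanishes on the line, as required.

Let $d>0$ and $D=\{z\in\mathbb H:I(z)<d\}=\mathbb H\cap Q^{-1}(\mathbb H)$. By Fatou's lemma and the lower bound on $\rho$, $I(z)\to\infty$ as $z$ tends to infinity or to a point of $(-\infty,0]$. So $\overline D$ is a compact subset of $\mathbb H\cup(0,\infty)$.

On $\partial D$ the function $Q$ is real or infinite. Hence $Q:D\to\mathbb H$ is proper, and all points of $\mathbb H$ have the same number of preimages, counted with multiplicity. The preimages of a large $w\in\mathbb H$ lie near $x$, the only pole of $Q$ in $\overline D$. This pole is simple and $I<d$ near it, so there is exactly one preimage. Thus $Q$ has a holomorphic inverse $\zeta:\mathbb H\to D$, and $\zeta(w)\to x$ as $w\to\infty$.

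The function $N(w)=-1/\phi(\zeta(w))$ is bounded, maps $\mathbb H$ into $\mathbb H$, and tends to $-1/\phi(x)$ at infinity. Let $w$ tend to a real number $\beta$. If $Q(z)=\beta$ for some $z\in\mathbb H$, the open mapping theorem gives $\zeta(w)\to z$; in particular the root is unique. Otherwise all limit points of $\zeta(w)$ are real. In both cases

$$\operatorname{Im}N(\beta+i0)=\pi\beta\,h(\ell-\beta x,\beta).$$

Since $N$ is bounded, its Nevanlinna measure is absolutely continuous. Therefore

$$N(w)=-\frac1{\phi(x)}+\int_0^{\ell/x}\frac{\beta\,h(\ell-\beta x,\beta)}{\beta-w}\,d\beta .\tag{3.2}$$

There is $x_0>x$ with $\phi(x_0)=\ell$, and $Q(x_0)=0<Q'(x_0)$. So $\zeta$ extends analytically across $0$ with $\zeta(0)=x_0$, and the integrand in (3.2) vanishes for small $\beta$. Letting $w\to0$ gives

$$\int h(\ell-\beta x,\beta)\,d\beta=\frac1{\phi(x)}-\frac1\ell,$$

which is the assertion.

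For general $\phi$, apply this to $\phi(z)+\pi\varepsilon\sqrt z$, whose measure is $\rho+\varepsilon t^{-1/2}dt$. The resulting measures satisfy $m_\varepsilon\{\alpha+\beta\le\ell\}\le\ell/\phi(1)$. So they have a vague limit point $m$ on the closed quadrant as $\varepsilon\to0$. The maps $\alpha+\beta x$ are proper on the quadrant, so the image measures pass to the limit. Finally, $m\{\beta=0,\ \alpha\le\phi(x)\}=0$ for every $x$. As $\phi$ is unbounded, $m\{\beta=0\}=0$. ∎

Now parametrize the variances by

$$\alpha=\frac1{2\sigma_2^2},\qquad\beta=\frac1{2\lambda\sigma_2^2},\qquad\omega=(\alpha,\beta)\in\Omega=\{0<\beta\le\alpha\},$$

so that $u=\beta/\alpha$. The density of $S=(S_1,S_2)$ is

$$p_\omega(s_1,s_2)\propto\beta^{p_1/2}\alpha^{p_2/2}s_1^{p_1/2-1}s_2^{p_2/2-1}e^{-\beta s_1-\alpha s_2}.$$

The second lemma says when a Bayes rule based on $S$ stays admissible once $Z$ is observed. It combines the methods of Blyth (1951) and Karlin (1958) with the normal mixing of the mean used by Kiefer and Schwartz (1965).

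**Lemma 3.2.** *Let $\delta(F)$ have bounded risk. Let $\Pi$ be a finite nonzero measure on $\Omega$ such that $\Pi\{\beta\le\eta\}\le K\sqrt\eta$ for all $\eta>0$, and*

$$\int u\{1-u\delta(s_1/s_2)\}\,p_\omega(s_1,s_2)\,\Pi(d\omega)=0\quad\text{for all }s_1,s_2>0.\tag{3.3}$$

*Then $\delta(F)$ is admissible.*

**Proof.** Suppose that $\delta+G(Z,S)$ is at least as good as $\delta$. At every parameter point,

$$u^2EG^2\le2uE[(1-u\delta)G],\qquad\text{and hence}\qquad u^2EG^2\le4\sup R(\delta).\tag{3.4}$$

With $E_\omega$ denoting expectation over $S$, put

$$n_\eta(\omega)=\int u^2E_\omega[G(z,S)^2]\,e^{-\eta z^2}dz,\qquad 
d_\eta(\omega)=\int uE_\omega[(1-u\delta)G(z,S)]\,e^{-\eta z^2}dz .$$

The density of $Z$ is $\sqrt{\beta/\pi}\,e^{-\beta(z-\xi)^2}$. If $\beta\ge\eta>0$, then $e^{-\eta z^2}$ is a mixture over $\xi$ of these densities, with total mass $\sqrt{\pi/\eta}$. So (3.4) gives $n_\eta\le2d_\eta$ and $n_\eta\le K\eta^{-1/2}$. If $\beta<\eta$, then $e^{-\eta z^2}\le e^{-\beta z^2}$, and (3.4) at $\xi=0$ gives $n_\eta\le K\beta^{-1/2}$.

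By the Cauchy–Schwarz inequality, $|d_\eta|\le K\eta^{-1/4}n_\eta^{1/2}$, and this remains true with absolute values inside the integral. Summing over dyadic intervals gives $\int_{\beta<\eta}\beta^{-1/4}d\Pi\le K\eta^{1/4}$. Hence Fubini's theorem applies, and (3.3) yields $\int d_\eta\,d\Pi=0$. It follows that

$$\int_{\beta\ge\eta}n_\eta\,d\Pi\le-2\int_{\beta<\eta}d_\eta\,d\Pi\le K\eta^{-1/4}\int_{\beta<\eta}n_\eta^{1/2}\,d\Pi .\tag{3.5}$$

The right side is bounded in $\eta$. By monotone convergence, $\int n_0\,d\Pi<\infty$. Now apply the Cauchy–Schwarz inequality to the right side of (3.5). It is at most

$$K\eta^{-1/4}\,\Pi\{\beta<\eta\}^{1/2}\Big(\int_{\beta<\eta}n_0\,d\Pi\Big)^{1/2},$$

which tends to $0$ as $\eta\to0$. Thus $\int n_0\,d\Pi=0$, and $G=0$ almost everywhere. ∎

**Theorem 3.3.** *Let $\delta$ be positive and continuous on $[0,\infty)$, and put $\theta=1/(1+c_*)$. Suppose that*

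(i) *$\psi$ extends to a positive operator monotone function on $(-1,\infty)$;*

(ii) *$\delta(f)=O(f)$ as $f\to\infty$, and $\liminf_{f\to\infty}f^{-\theta}\psi(f)>0$.*

*Then $\delta(F)$ is admissible.*

**Proof.** Apply Lemma 3.1 to $\phi(x)=\psi(x-1)$ and rename $\alpha+\beta$ as $\alpha$. This gives a measure $m$ on $\Omega$ whose image under $\alpha+\beta f$ has density $(1/\psi(f)-1/\ell)_+$, for every $f>0$. We check the hypotheses of Lemma 3.2 for

$$\Pi(d\omega)=\beta^{-p_1/2-1}\alpha^{2-p_2/2}\,m(d\omega)=\beta^{1/2}\big(\beta^\theta\alpha^{1-\theta}\big)^{-k_1}m(d\omega).$$

The risk is bounded, because $u\delta(F)\le K(1+uF)$ and $p_2>4$.

Let $\Psi(s_1,s_2)=s_2\psi(s_1/s_2)$. The projection property of $m$ gives

$$\int e^{-\beta s_1-\alpha s_2}\,m(d\omega)=\int_1^\infty e^{-r\Psi(s_1,s_2)}\Big(1-\frac1r\Big)dr .$$

With $f=s_1/s_2$, we have $\partial_2\Psi=\psi-f\psi'=\delta\psi'=\delta\,\partial_1\Psi$. Applying $\partial_2-\delta(f)\partial_1$ to both sides therefore gives

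$$\int\{\alpha-\beta\delta(f)\}\,e^{-\beta s_1-\alpha s_2}\,m(d\omega)=0 ,$$

which is (3.3).

It remains to bound $\Pi$. For integers $j\ge i$, let

$$\Omega_{ij}=\{\omega\in\Omega:\ 2^{i-1}<\beta\le2^i,\ 2^{j-1}<\alpha\le2^j\},\qquad v_{ij}=2^{\theta i+(1-\theta)j}\ge2^i .$$

The mass $m\{\alpha+\beta f\le\ell\}$ is at most $\ell/\psi(f)$, and it is zero if $\ell\le\psi(f)$. By (ii) and $\psi\ge1$, we have $\psi(f)\ge f^\theta/K$ for all $f>0$. Taking $f=2^{j-i}$ and $\ell=2^{j+1}$ gives

$$m(\Omega_{ij})\le Kv_{ij}\,\mathbf 1\{Kv_{ij}\ge1\},\qquad 
\Pi(\Omega_{ij})\le K2^{i/2}v_{ij}^{\,1-k_1}\,\mathbf 1\{Kv_{ij}\ge1\}.$$

Since $\theta<1<k_1$, the sum over $j$ is geometric, and

$$\Pi\{2^{i-1}<\beta\le2^i\}\le K2^{i/2}\max(1,2^i)^{1-k_1}.$$

As $k_1>3/2$, the measure $\Pi$ is finite and $\Pi\{\beta\le\eta\}\le K\sqrt\eta$. ∎

**Remark 3.1.** By the representation of $1/\phi$, condition (i) says that $1/\psi=M_{1,\nu}$, that is, $\delta=\delta_{1,\nu}$ for some $\nu$. It is thus the condition of Theorem 2.1 taken at $k=1$. Condition (ii) holds whenever $\delta(f)\le c_*f+K$.

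**Corollary 3.4.** *The linear estimator $c'+cF$ is admissible if and only if $0\le c\le c_*$ and $c'\ge1+c$.*

**Proof.** Suppose it is admissible. Theorem 2.1 and Lemma 1.1(ii) give $c\ge0$ and $c'\ge1$, and Theorem 2.3 gives $c\le c_*$. By Corollary 2.2, the pole $-c'/(1+c)$ of $1/(f+\delta)$ is at most $-1$.

Conversely, under the stated conditions $\psi(f)=\{1+(1+c)f/c'\}^{1/(1+c)}$ satisfies Theorem 3.3. ∎

**Corollary 3.5.** *Let $\chi$ be nonnegative and operator monotone on $(0,\infty)$, and let $c=\lim_{x\to\infty}\chi(x)/x$. Then $1+\chi(1+F)$ is admissible if $c<c_*$ and inadmissible if $c>c_*$.*

**Proof.** With $x=1+f$, the function $f+\delta(f)=x+\chi(x)$ is operator monotone. So its reciprocal is $\int\tilde\rho(dt)/(x+t)$, where $\tilde\rho$ has total mass $1/(1+c)\le1$. Hence

$$\log\psi(x-1)=\int\log\frac{x+t}{1+t}\,\tilde\rho(dt).$$

On $\mathbb H$ the imaginary part of this function lies in $(0,\pi)$, which proves (i). Now apply Theorems 3.3 and 2.3. ∎

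**Example 3.1.** Let $X=(S_1+S_2)/S_2$. For any $A>0$ and $0<r<1$, the following are positive, invariant and admissible estimators of $\sigma_r$ under squared error:

$$\frac{p_2-4}{n_2(p_1+3)}\,X,\qquad AX^r,\qquad A\log(1+X).$$

## 4. Admissibility of Bayes estimators

Consider the priors (1.1) with

$$\Lambda(du)=u^{a-1}(1-u)^{b-1}du,\qquad a>-\frac{p_1}2-1,\quad b>0,\quad s>-k_0 .\tag{4.1}$$

Put $k=k_0+s$, $B=a+p_1/2+1$ and $C=B+b$. Then $\nu$ is the beta distribution with parameters $B$ and $b$, and Euler's integral gives

$$M(z):=M_{k,\nu}(z)={}_2F_1(k,B;C;-z).$$

The number of zeros of this function is classical; see Runckel (1971). We also need a bound on its argument, so we prove both facts together.

**Lemma 4.1.** *If $k\le C+1$, then $\psi=M^{-1/k}$ is operator monotone on $(-1,\infty)$. If $k>C+1$, then $M$ has a zero in $\mathbb H$.*

**Proof.** Suppose first that $k\le C$. For $0<k\le C$ and $0<B\le C$, Gauss's continued fraction gives a probability measure $\rho$ on $[0,1]$ with

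$$\frac{{}_2F_1(k+1,B;C;-z)}{{}_2F_1(k,B;C;-z)}=\int\frac{\rho(dt)}{1+tz}$$

(Küstner, 2002, Theorem 1.5). The left side equals $1+zM'/(kM)=1-z\psi'/\psi$. So $\log\psi(z)=\int\log(1+tz)\,\rho(dt)$, and $0\le\arg\psi\le\pi$ on $\mathbb H$.

Now let $\gamma=k-C>0$, and put $\kappa=B+\gamma=k-b$. As a solution of the hypergeometric equation, $M$ continues analytically from $\mathbb H$ across $(-\infty,-1)$. The standard connection formulas give, in the closed upper half-plane,

$$M(z)\sim K_1(1+z)^{-\kappa}\quad(z\to-1),\qquad M(z)\sim K_2z^{-B}\quad(z\to\infty),\tag{4.2}$$

with $K_1,K_2>0$.

For $z\in\mathbb H$, the function $u^{B-1}(1-u)^{b-1}(1+uz)^{-k}$ is holomorphic in $\operatorname{Im}u<0$ and is $O(|u|^{-2-\gamma})$ at infinity. So its integral along the lower edge of the real axis vanishes. Solving for the integral over $(0,1)$ and letting $z\to-x$, where $x>1$, gives

$$\frac{\Gamma(B)\Gamma(b)}{\Gamma(C)}\,x^kM(-x+i0)=e^{-i\pi B}A_1(x)+e^{-i\pi\kappa}A_2(x),$$

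$$A_1(x)=\int_0^\infty\frac{t^{B-1}(1+t)^{b-1}}{(t+1/x)^{k}}\,dt,\qquad 
A_2(x)=\int_1^\infty\frac{t^{B-1}(t-1)^{b-1}}{(t-1/x)^{k}}\,dt .$$

The ratio $r=A_2/A_1$ has negative derivative and falls from $\infty$ to $0$ on $(1,\infty)$. Up to a positive factor, $M(-x+i0)$ equals $e^{-i\pi B}\{1+e^{-i\pi\gamma}r(x)\}$, which moves monotonically along a straight line.

Traverse the real axis from right to left, passing above $-1$ and above any real zero, and return along a large semicircle. By (4.2), in the limit $\arg M$ changes by $-\pi\kappa$ at $-1$ and by $\pi B$ on the semicircle. Let $\vartheta$ be its change along $(-\infty,-1)$. A zero occurs on this ray only if $\gamma$ is an odd integer; it is then simple and contributes $\pi$. So $|\vartheta|\le\pi$ in all cases, and $\vartheta=\pi\gamma$ if $\gamma\le1$. By the argument principle, $M$ has $(\pi\gamma-\vartheta)/(2\pi)$ zeros in $\mathbb H$.

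This number is positive if $\gamma>1$. If $\gamma\le1$ it is zero. In that case $\arg M$ is a bounded harmonic function on $\mathbb H$ whose boundary values lie in $[-\pi\kappa,0]$, apart from finitely many points. Since $\kappa<k$, the maximum principle gives $0\le\arg\psi<\pi$. ∎

**Theorem 4.2.** *The generalized Bayes estimator for the prior (1.1), (4.1) is admissible if and only if*

$$p_2\le2(a+b-s)+6\qquad\text{and}\qquad\frac{p_2-4+2s-2a}{p_1+2+2a}\le\frac{p_2-4}{p_1+3}.$$

**Proof.** The two conditions say that $k\le C+1$ and $(k-B)/B\le c_*$. As $f\to\infty$, Euler's integral gives

$$M_{k,\nu}(f)\sim\frac{\Gamma(C)\Gamma(k-B)}{\Gamma(k)\Gamma(b)}\,f^{-B}\quad\text{if }B<k.$$

The order of $M_{k,\nu}(f)$ is $f^{-k}\log f$ if $B=k$, and $f^{-k}$ if $B>k$. Since $\delta/(f+\delta)=M_{k+1,\nu}/M_{k,\nu}$, it follows that

$$\delta(f)/f\to c:=(k-B)_+/B .$$

If $c>c_*$, the estimator is inadmissible by Theorem 2.3. If $k>C+1$, it is inadmissible by Lemma 4.1 and Corollary 2.2.

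Otherwise Lemma 4.1 gives condition (i) of Theorem 3.3. If $c<c_*$, condition (ii) holds by Remark 3.1. If $c=c_*$, it holds because $\psi(f)\asymp f^{B/k}=f^\theta$. ∎

**Example 4.1.** All three priors below are restricted to the parameter space $\lambda\ge1$.

(i) Jeffreys' prior, which Mondal and Patra (2026) use for interval estimation, has $(a,b,s)=(\frac12,1,\frac12)$. The second condition holds with equality. The estimator is **admissible if and only if $p_2\le8$**.

(ii) The uniform shrinkage prior (see Daniels, 1999) makes $1/\lambda$ uniform on $(0,1)$ and has $(a,b,s)=(1,1,0)$. The estimator is **admissible if and only if $p_2\le10$**.

(iii) The prior $d\mu\,d\sigma_2^2\,d\lambda/(\sigma_2^2\lambda)$ of Box and Tiao (1973) has $(a,b,s)=(0,1,0)$. The second condition fails, so the estimator is always inadmissible.

The inadmissibility in (ii) is not caused by the tail of the prior. The same obstruction appears for priors with finite support, and it is typical.

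**Theorem 4.3.** *The invariant Bayes estimator of $\Lambda$ is inadmissible for all $\Lambda$ in a weakly open and dense set of probability measures on $(0,1]$. This set contains every finitely supported $\Lambda$ with at least two atoms.*

**Proof.** Let $k=k_0>1$ and $M_\Lambda(z)=\int u^{p_1/2+1}(1+uz)^{-k}\Lambda(du)$. Consider the set of $\Lambda$ for which $M_\Lambda$ has a zero in $\mathbb H$. The corresponding estimators are inadmissible by Corollary 2.2. Weak convergence of $\Lambda$ implies locally uniform convergence of $M_\Lambda$, so the set is open by Hurwitz's theorem.

Let $\Lambda$ consist of $n\ge2$ atoms $u_1,\dots,u_n$. Follow $\arg M_\Lambda$ along the contour of Lemma 4.1, now passing above each point $-1/u_j$. The argument changes by $-\pi k$ at each of these points and by $\pi k$ on the large semicircle. It is constant on the two unbounded intervals. On each of the $n-1$ bounded intervals,

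$$M_\Lambda(-x+i0)=A_1(x)+e^{-i\pi k}A_2(x),$$

where $A_1>0$ collects the atoms with $u_jx<1$ and $A_2>0$ collects the others. Here $A_1'>0>A_2'$, so as before the argument changes by at most $\pi$.

The total change is at most $-\pi(n-1)(k-1)<0$, so $M_\Lambda$ has a zero in $\mathbb H$. Such measures $\Lambda$ are weakly dense. ∎

## 5. Real data analysis

Mondal and Patra (2026) analyse catapult data with $n_1=8$ and $n_2=3$. Here $p_1=7$, $p_2=16$, $c_0=4/3$ and $c_*=6/5$. Their value $6567.61$ of the BEE corresponds to $F=4925.71$.

The first estimator of Example 3.1 gives $\hat\lambda=5913.05$ and $\hat\sigma_r=1970.68$. It is admissible, and its value does not depend on the point from which the distances are measured.

All three estimators of Example 4.1 are inadmissible in this design. By Theorem 4.2, a beta prior on $1/\lambda$ gives an admissible invariant Bayes estimator exactly when $a\ge3/11$ and $a+b\ge5$.

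## 6. Conclusion

The grand mean improves far more than the BEE. It improves every invariant minimax estimator, and the invariant Bayes estimator of a generic proper prior. Operator monotone functions nevertheless supply a large class of invariant estimators that cannot be improved.

Our necessary and sufficient conditions agree for linear estimators and for the family (4.1). We have not shown that they agree for arbitrary invariant estimators. The improvement (2.2) comes from a separation argument, and we make no claim about its size. The entropy and symmetric losses considered by Mondal and Patra (2026) are not treated here.
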